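# Sharp Optimality Bounds and a Finitely Terminating Conjugate Gradient Method for Multiobjective Interval Polynomial Problems with Convex Midpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine what a Pareto critical point of a multiobjective interval optimization problem certifies, and we compute an exactly optimal point in finitely many steps. The $m$ objectives are polynomials of fixed degree $r$ in $n$ variables, with interval coefficients and convex midpoint polynomials.

Suppose first that the intervals have relative radius at most $\epsilon$. We prove that every point which is critical for the $gH$-gradients is exactly Pareto critical for a single real problem whose coefficients lie within relative distance $C_r\sqrt s\,\epsilon$ of the midpoints. Here $s$ bounds the number of terms of an objective that contain a given variable. The order $\sqrt s$ is sharp, and no such bound holds without convexity. For quadratics, we obtain the factor $1+\sqrt{n/2}$, which is best possible for infinitely many $n$.

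Suppose next that the relative radii are at least $\epsilon$ and the midpoint polynomials are bounded below. We give a staged nonlinear conjugate gradient method that, in exact arithmetic, stops at an exact Pareto minimizer of a convex problem with coefficients inside the given intervals. In that problem, the output is no worse than the starting point, up to a relative tolerance $\tau$. The number of iterations is polynomial in $m$, $n$, $1/\epsilon$ and $1/\tau$, and the bound does not depend on the coefficients or the starting point.

**Keywords:** Multiobjective optimization, Interval optimization, Convex polynomials, Nonlinear conjugate gradient method, Componentwise backward error

## 1 Introduction

The coefficients of an optimization model are often known only to within a tolerance. Replacing each of them by an interval turns the objectives into *interval-valued mappings* (IVMs) and the model into a *multiobjective interval optimization problem* (MIOP). We call a choice of one number from each interval a *scenario*. A basic requirement on a computed decision is that it be Pareto optimal in at least one scenario.

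Descent methods for MIOPs test a different property. They enclose each partial derivative in an interval and stop when the convex hull of the resulting boxes contains the origin. A coefficient that occurs in several partial derivatives may then take a different value in each of them. This is the dependency effect of interval arithmetic. Because of it, the stopping test need not correspond to any scenario.

### 1.1 Literature Survey

Lucambio Pérez and Prudente [11] introduced nonlinear conjugate gradient methods for vector optimization, and recently settled the convergence of the unscaled Fletcher–Reeves and Dai–Yuan methods [12]. For MIOPs, Mondal and Ghosh [13] based a steepest descent method on the generalized Hukuhara ($gH$) gradient. Mondal et al. [15] developed conjugate gradient methods in the same framework. Newton [14], further conjugate gradient [16] and proximal gradient [8] methods are also available. The conclusions of [15] are asymptotic and concern criticality.

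Efficiency in some scenario is known in interval linear programming as possible efficiency [7]. For one quadratic objective, our question belongs to backward error analysis. The $gH$-test then becomes the Oettli–Prager condition [17], which allows nonsymmetric perturbations of the Hessian, whereas a scenario has a symmetric Hessian. Higham and Higham [6] studied such structured backward errors. For positive definite matrices, Smoktunowicz [20] proved that imposing symmetry costs at most a factor $2n-1$, which is the best bound we know of. Rump [18] showed that no finite factor exists for general symmetric matrices.

On the algorithmic side, Slot, Steurer and Wiedmer [19] showed that convex polynomials can be minimized approximately in time polynomial in the bit length of the coefficients. For positive semidefinite linear systems, Dereziński, Nakatsukasa and Rebrova [4] obtained rates for the normwise backward error that are independent of the condition number.

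### 1.2 Motivation and Work Done

In [15, Lemma 2.2(ii)], which is quoted from [13], critical points of convex MIOPs are said to be weak Pareto minimizers. Example 6.1 below shows that convex endpoint functions and a continuous $gH$-gradient do not suffice for this conclusion. Two questions therefore remain. In what sense are the computed points optimal? Can an optimal point be reached in a bounded number of steps, as with the classical conjugate gradient method [5] on a quadratic?

We answer both questions for polynomial objectives of degree at most $r$ with convex midpoints.

1. We prove an inequality for convex polynomials whose constant depends only on the degree (Theorem 3.1). It shows that the true set of scenario gradients contains a large box.
2. For relative radii at most $\epsilon$, every $gH$-critical point is critical for one real problem within relative distance $C_r\sqrt s\,\epsilon$ of the midpoints. It also satisfies a global nondominance property (Theorem 3.3). The order $\sqrt s$ in the first statement is sharp (Section 6).
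3. For quadratics, the factor is at most $1+\sqrt{n/2}$. This replaces the bound $2n-1$ of [20] and is optimal for $n=2\cdot4^l$.
4. For relative radii at least $\epsilon$ and midpoints bounded below, we reach an exact Pareto minimizer of a convex scenario. The iteration bound involves no Lipschitz constant, condition number or bit length (Theorem 5.1).

### 1.3 Delineation

Section 2 fixes the setting. Section 3 contains the optimality results. The algorithm is given in Section 4 and analyzed in Section 5. Section 6 presents counterexamples and extremal examples, and Section 7 concludes.

## 2 Preliminaries

Fix $r\ge2$. The symbol $C_r$ denotes a constant, at least $1$, that depends only on $r$ and may change between occurrences. We write $x\circ y$ for the componentwise product, $\mathbf 1$ for the vector of ones, $e_j$ for the unit vectors, and $\partial_y$ for the derivative in the direction $y$. For a polynomial $p=\sum_\alpha p_\alpha x^\alpha$ of degree at most $r$, put

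$$
|p|(x):=\sum_{\alpha\ne0}|p_\alpha x^\alpha|,\qquad \|p\|:=\max_{u\in[-1,1]^n}|p(u)|,
$$

$$
M_j(p,x):=\sum_\alpha|p_\alpha\,\partial_jx^\alpha|,\qquad
Q_j(p,x):=\Big(\sum_\alpha|p_\alpha\,\partial_jx^\alpha|^2\Big)^{1/2}.
$$

Note that $M_j(p,x)$ is nondecreasing in each $|x_k|$.

### 2.1 Interval Analysis

We use the interval operations $\oplus$, $\odot$ and the $gH$-gradient as in [15]. The midpoint of the $gH$-difference of two intervals is the difference of their midpoints. Its radius is the absolute difference of their radii. An *interval polynomial* is an IVM

$$
G(x)=\bigoplus_{1\le|\alpha|\le r}[c_\alpha-w_\alpha,\ c_\alpha+w_\alpha]\odot x^\alpha,\qquad w_\alpha\ge0 .
$$

Its *midpoint* is $c=\sum c_\alpha x^\alpha$. Constant terms play no role and are omitted.

**Lemma 2.1.** *The $gH$-gradient of $G$ exists everywhere. Its $j$-th component has midpoint $\partial_jc(x)$ and radius $\sum_\alpha w_\alpha|\partial_jx^\alpha|$.*

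*Proof.* The radius of $G(x)$ is $\varrho(x)=\sum w_\alpha|x^\alpha|$. Hence the $gH$-difference quotient has radius $|\varrho(x+te_j)-\varrho(x)|/|t|$. If $x_j\neq0$, then $\partial_j\varrho(x)=\operatorname{sgn}(x_j)\sum w_\alpha|\partial_jx^\alpha|$. If $x_j=0$, then $\varrho(x+te_j)-\varrho(x)=|t|\sum w_\alpha|\partial_jx^\alpha|+O(t^2)$. The claim follows in both cases. ∎

### 2.2 Multiobjective Interval Optimization Problem

We consider the MIOP

$$
\min_{x\in\mathbb R^n}\ (G_1(x),\dots,G_m(x)),\tag{1}
$$

where $G_i$ is an interval polynomial with midpoint $c_i$ and radii $w_{i\alpha}$. Let $s$ be the largest number of terms of a single $c_i$ that contain a given variable. Thus $s\le C_rn^{r-1}$.

A *scenario* is a tuple of polynomials $(\tilde p_1,\dots,\tilde p_m)$ with $|\tilde p_{i\alpha}-c_{i\alpha}|\le w_{i\alpha}$. For such real objectives we use the usual notions. A point is *Pareto critical* if a convex combination of the gradients vanishes there. It is a *weak Pareto minimizer* if no point is strictly better in every objective. It is a *Pareto minimizer* if no point is at least as good in every objective and strictly better in one.

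Regard $\nabla_{gH}G_i(x)$ as a box in $\mathbb R^n$, and let $\mathcal C(x)$ be the convex hull of the $m$ boxes. The steepest descent direction of [13, 15] is

$$
v(x):=\operatorname*{argmin}_{d}\Big(\psi_x(d)+\tfrac12\|d\|^2\Big),\qquad \psi_x(d):=\max_{g\in\mathcal C(x)}g^\top d .
$$

By the minimax theorem, $-v(x)$ is the element of least Euclidean norm in $\mathcal C(x)$, and $\psi_x(v(x))=-\|v(x)\|^2$.

**Definition 2.1.** A point $x$ is *$gH$-critical* for (1) if $v(x)=0$.

The Pareto critical points of [15] have this property. By Lemma 2.1, so does every Pareto critical point of a scenario.

## 3 Optimality of Pareto Critical Points

The first lemma is a form of the mixed-norm inequality of Littlewood [10] and Bohnenblust and Hille [1]. We include its short proof.

**Lemma 3.1.** *Every real polynomial $p$ of degree at most $r$ satisfies $\sum_jQ_j(p,\mathbf 1)\le C_r\|p\|$.*

*Proof.* Let $z,z'$ belong to the torus $\mathbb T^n\subset\mathbb C^n$. The polynomial

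$$
\Pi(t_1,\dots,t_4):=p(t_1\operatorname{Re}z+t_2\operatorname{Im}z+t_3\operatorname{Re}z'+t_4\operatorname{Im}z')
$$

is bounded by $\|p\|$ on $[-\frac14,\frac14]^4$. By equivalence of norms, its coefficients are at most $C_r\|p\|$ in modulus. Since $\sum_jz'_j\partial_jp(z)=(\partial_3+\mathrm i\,\partial_4)\Pi(1,\mathrm i,0,0)$, a suitable choice of $z'$ gives $\sum_j|\partial_jp(z)|\le C_r\|p\|$. Integrating with respect to the uniform measure on $\mathbb T^n$, we get $\sum_j\|\partial_jp\|_{L^1}\le C_r\|p\|$.

Put $g=\partial_jp$, so that $\|g\|_{L^2}=Q_j(p,\mathbf 1)$. Each coefficient of $g^2$ is a sum of at most $4^r$ products of coefficients of $g$. By the Cauchy–Schwarz inequality, $\|g\|_{L^4}^4\le4^r\|g\|_{L^2}^4$. Hölder's inequality $\|g\|_{L^2}^2\le\|g\|_{L^1}^{2/3}\|g\|_{L^4}^{4/3}$ now yields $\|g\|_{L^2}\le2^r\|g\|_{L^1}$. ∎

The next theorem is the key estimate. On its right-hand side, the contributions of different variables to one monomial may cancel. Convexity limits this cancellation uniformly in the dimension.

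**Theorem 3.1.** *Let $p$ be a convex polynomial of degree at most $r$. Then, for all $x,y\in\mathbb R^n$,*

$$
\sum_jQ_j(p,x)\,|y_j|\ \le\ C_r\sum_\alpha|p_\alpha\,\partial_yx^\alpha| .\tag{2}
$$

*Proof.* First let $x=\mathbf 1$, so that $\partial_yx^\alpha=\alpha^\top y$. For $t>0$, let $p^t$ be the sum of those terms of $p$ that contain a variable with $|y_j|>t$. Put

$$
N(t):=\|p^t\|,\qquad A(t):=\sum_{|\alpha^\top y|>t/2}|p_\alpha| .
$$

We claim that

$$
N(t)\le\tfrac1{4r}\,N\!\left(\tfrac t{2r}\right)+C_rA(t).\tag{3}
$$

Split $u\in[-1,1]^n$ as $u=u^++u^-+u'+z$. The four parts are supported, respectively, on the indices with

$$
y_j>t,\qquad y_j<-t,\qquad \tfrac t{2r}<|y_j|\le t,\qquad |y_j|\le\tfrac t{2r}.
$$

Then $p^t(u)=p(u)-p(z+u')$. For $0<\theta\le\frac12$, we have

$$
u=(1-\theta)\Big(z+\frac{u'}{1-\theta}\Big)+\frac\theta2\Big(z+\frac{2u^+}\theta\Big)+\frac\theta2\Big(z+\frac{2u^-}\theta\Big).
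$$

With $\varphi(\xi):=p(z+\xi u')-p(z)$, convexity gives

$$
p^t(u)\le\Big[(1-\theta)\varphi\Big(\frac1{1-\theta}\Big)-\varphi(1)\Big]+\frac\theta2\sum_{\pm}\Big[p\Big(z+\frac{2u^\pm}\theta\Big)-p(z)\Big].\tag{4}
$$

Since $\varphi(\xi)=p^{t/(2r)}(z+\xi u')$, we have $|\varphi|\le N(t/(2r))$ on $[-1,1]$. So the coefficients $\varphi_k$ of $\varphi$ are at most $C_rN(t/(2r))$ in modulus. The first bracket in (4) equals $\sum_{k\ge1}\varphi_k\big((1-\theta)^{1-k}-1\big)$, which is at most $C_r\theta N(t/(2r))$. Fix $\theta$, depending only on $r$, so that the factor $C_r\theta$ here is at most $1/(4r)$.

A monomial that contributes to $p(z+2u^+/\theta)-p(z)$ contains a variable with $y_j>t$, and all its variables satisfy $y_j\ge-t/(2r)$. Hence $\alpha^\top y>t/2$. In the same way, the monomials that contribute for $u^-$ satisfy $\alpha^\top y<-t/2$. The second term in (4) is therefore at most $(2/\theta)^{r-1}A(t)$.

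This bounds $p^t(u)$ from above by the right-hand side of (3). Convexity also gives $p^t(u)+p^t(-u^+-u^-+u'+z)\ge0$, so the same bound holds for $-p^t(u)$. This proves (3).

The function $N$ is a bounded step function that vanishes for large $t$. Integrating (3), we obtain

$$
\int_0^\infty N\le\frac12\int_0^\infty N+C_r\sum_\alpha|p_\alpha|\,|\alpha^\top y| .
$$

If $|y_j|>t$, then $Q_j(p^t,\mathbf 1)=Q_j(p,\mathbf 1)$. By Lemma 3.1,

$$
\sum_jQ_j(p,\mathbf 1)|y_j|=\int_0^\infty\sum_{|y_j|>t}Q_j(p^t,\mathbf 1)\,dt\le C_r\int_0^\infty N .
$$

This proves (2) for $x=\mathbf 1$.

For general $x$, let $Z=\{j:x_j=0\}$. Apply the case just proved to the convex polynomial $u\mapsto p(x\circ u)$, using the direction with entries $y_j/x_j$ outside $Z$ and $0$ on $Z$. This bounds the terms with $j\notin Z$ on the left of (2) by the terms with $x^\alpha\ne0$ on the right. A monomial with $x^\alpha=0$ has at most one nonzero partial derivative at $x$, and its index lies in $Z$. Hence

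$$
\sum_{j\in Z}M_j(p,x)|y_j|=\sum_{x^\alpha=0}|p_\alpha\,\partial_yx^\alpha| .
$$

Since $Q_j\le M_j$, the proof is complete. ∎

If each variable occurs in at most $s$ terms of $p$, then $M_j\le\sqrt s\,Q_j$. Thus Theorem 3.1 gives

$$
\sum_jM_j(p,x)|y_j|\le K\sum_\alpha|p_\alpha\,\partial_yx^\alpha|\qquad\text{for all }x,y\tag{5}
$$

with $K=C_r\sqrt s$. For quadratics, we can find the best constant. The two-sided thresholding in the proof is the one used by Trevisan [22] for the bipartiteness ratio of a graph.

**Theorem 3.2.** *Let $p(x)=\frac12x^\top Ax-b^\top x$, where $A$ is symmetric positive semidefinite with at most $q$ nonzero off-diagonal entries in each row. Then (5) holds with $K=1+\sqrt{\min\{q,n/2\}}$.*

*Proof.* The reduction at the end of the previous proof allows us to take $x=\mathbf 1$. The linear terms contribute equally to the two sums in (5). It remains to show that

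$$
\sum_{j,k}|a_{jk}|\,|y_j|\le\frac K2\sum_{j,k}|a_{jk}|\,|y_j+y_k| .
$$

Let $y^t_j=\operatorname{sgn}y_j$ if $|y_j|>t$, and $y^t_j=0$ otherwise. Then $|y_j|=\int_0^\infty|y_j^t|\,dt$ and $|y_j+y_k|=\int_0^\infty|y^t_j+y^t_k|\,dt$. So we may assume that $y$ equals $1$ on a set $I$, equals $-1$ on a set $J$, and vanishes on the remaining set $Z$.

Write $a(I,J)=\sum_{j\in I,k\in J}|a_{jk}|$ and $D=a(I,I)+a(J,J)+a(I\cup J,Z)$. The required inequality is $D+2a(I,J)\le KD$. We may assume that $a(I,J)>0$.

Let $\Sigma$ be the matrix of signs of the block $A_{IJ}$. Let $q_1$ and $q_2$ be the largest numbers of nonzero entries in a row and in a column of $\Sigma$. Put $X=(\Sigma\Sigma^\top)^{1/2}$ and $Y=(\Sigma^\top\Sigma)^{1/2}$. The rows of $X$ have the same norms as the rows of $\Sigma$, so $|X_{jk}|\le\sqrt{q_1}$. Similarly, $|Y_{jk}|\le\sqrt{q_2}$. The singular value decomposition of $\Sigma$ shows that

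$$
\begin{pmatrix}\xi X&-\Sigma\\-\Sigma^\top&\xi^{-1}Y\end{pmatrix}\succeq0\qquad\text{for all }\xi>0 .
$$

Its trace inner product with the principal submatrix of $A$ on $I\cup J$ is nonnegative. With $\xi=(q_2/q_1)^{1/4}$, this gives

$$
2a(I,J)\le(q_1q_2)^{1/4}\big(a(I,I)+a(J,J)\big).
$$

Finally, $q_1q_2\le q^2$ and $q_1q_2\le|I||J|\le n^2/4$. ∎

**Lemma 3.2.** *Let $p$ satisfy (5), and let $|g_j|\le\eta M_j(p,x)$ for all $j$. Then $g=\sum_\alpha\theta_\alpha p_\alpha\nabla x^\alpha$ for some numbers with $|\theta_\alpha|\le K\eta$.*

*Proof.* The vectors of this form make up a compact convex set with support function $y\mapsto K\eta\sum_\alpha|p_\alpha\partial_yx^\alpha|$. By (5), this function is at least $g^\top y$ for all $y$. Hence $g$ belongs to the set. ∎

We can now state what $gH$-criticality certifies.

**Theorem 3.3.** *Assume that $c_1,\dots,c_m$ are convex and that $w_{i\alpha}\le\epsilon|c_{i\alpha}|$ for all $i,\alpha$. There is a constant $C_r$ for which the following statements hold with $K=C_r\sqrt s$.*

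*(i) For every $x$, there are polynomials $\tilde p_i$ with $|\tilde p_{i\alpha}-c_{i\alpha}|\le K\epsilon|c_{i\alpha}|$ and weights $\lambda_i\ge0$ of sum one such that*

$$
\sum_i\lambda_i\nabla\tilde p_i(x)=-v(x).
$$

*In particular, a $gH$-critical point is Pareto critical for $(\tilde p_1,\dots,\tilde p_m)$. It is a weak Pareto minimizer of this tuple if the $\tilde p_i$ are convex. For $r=2$, this part holds with $K=1+\sqrt{n/2}$.*

*(ii) If $x$ is $gH$-critical, then there is no $u\in\mathbb R^n$ with*

$$
c_i(u)+K\epsilon|c_i|(u)<c_i(x)-K\epsilon|c_i|(x)\qquad\text{for all }i .
$$

Part (ii) says that, once the relative radii are widened to $K\epsilon$, no point has all its objective intervals entirely below those of $x$.

*Proof.* Since $-v(x)\in\mathcal C(x)$, Lemma 2.1 gives

$$
-v(x)=\sum_i\lambda_i\big(\nabla c_i(x)+g_i\big),\qquad |g_{ij}|\le\epsilon M_j(c_i,x).
$$

Apply Lemma 3.2 to each pair $(c_i,g_i)$, and put $\tilde p_{i\alpha}=(1+\theta_{i\alpha})c_{i\alpha}$. This proves the identity in (i). If $v(x)=0$ and the $\tilde p_i$ are convex, then $x$ minimizes $\sum\lambda_i\tilde p_i$ and is a weak Pareto minimizer.

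For (ii), let $R_j=\max\{|x_j|,|u_j|\}$ and $h_i(y)=c_i(R\circ y)$. By convexity and Lemma 3.1,

$$
\sum_i\lambda_i\big(c_i(x)-c_i(u)\big)\le\sum_i\lambda_ig_i^\top(u-x)\le2\epsilon\sum_i\lambda_i\sum_jM_j(h_i,\mathbf 1)\le C_r\sqrt s\,\epsilon\sum_i\lambda_i\|h_i\| .
$$

Any $z$ with $|z_j|\le R_j$ for all $j$ can be written as $z'+z''$ with $|z'_j|\le|x_j|$ and $|z''_j|\le|u_j|$. Hence

$$
c_i(z)\le\tfrac12c_i(2z')+\tfrac12c_i(2z'')\le2^{r-1}\big(|c_i|(x)+|c_i|(u)\big).
$$

Since $c_i(z)\ge-c_i(-z)$, the same bound holds for $\|h_i\|$. Therefore the $\lambda$-weighted sum of the inequalities in (ii) fails. ∎

Part (i) applies to every iterate of the methods in [15]. A small value of $\|v(x^k)\|$ is an equally small criticality residual for one nearby real problem. The factor $K$ does not depend on $m$, and for bounded $s$ it does not depend on $n$ either.

Applying Lemma 3.2 to $p=\frac12x^\top Ax$ and $g=Ex$ gives the following improvement of [20]. The matrix inequalities are entrywise.

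**Corollary 3.1.** *Let $A$ be symmetric positive semidefinite, and let $(A+E)x=b$ with $|E|\le\epsilon|A|$. Then $(A+E')x=b$ for a symmetric matrix $E'$ with $|E'|\le(1+\sqrt{n/2})\,\epsilon|A|$.*

## 4 Nonlinear Conjugate Gradient Method

We now seek a Pareto minimizer of a scenario inside the original intervals. The following assumptions hold in Sections 4 and 5.

**Assumption 4.1.** The midpoints $c_i$ are convex and bounded below. For some $\epsilon\in(0,1]$, we have $w_{i\alpha}\ge\epsilon|c_{i\alpha}|$ for all $i,\alpha$.

**Assumption 4.2.** Every variable occurs in some $c_i$. The starting point satisfies $\Gamma_i:=|c_i|(x^0)+|\inf c_i|>0$ for all $i$.

Assumption 4.2 only removes degenerate cases. Unused variables can be deleted, and if $\Gamma_i=0$, then $x^0$ already minimizes $c_i$.

A small change in the coefficients can destroy convexity. We therefore first move to a scenario in which convexity is robust.

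**Definition 4.1.** A polynomial $p$ is *$B$-stable* if

$$
\sum_\alpha|p_\alpha\,\partial_y^2x^\alpha|\le B\,\partial_y^2p(x)\qquad\text{for all }x,y .\tag{6}
$$

A $B$-stable polynomial remains convex when its coefficients undergo relative changes of size at most $1/B$. The property is preserved by nonnegative linear combinations, by diagonal changes of variables, and by fixing some of the variables.

The next construction averages over multiplicative noise, a device also used in dropout regularization [23]. Put

$$
\bar c_i(x):=\int_{[0,1]^n}c_i(\xi\circ x)\,d\xi=\sum_\alpha\frac{c_{i\alpha}\,x^\alpha}{\prod_j(\alpha_j+1)},\qquad p_i:=c_i+\frac\epsilon2\,\bar c_i .\tag{7}
$$

**Lemma 4.1.** *There is $B=C_rn^r/\epsilon$ such that every $p_i$ is $B$-stable. Moreover, if $|\theta_{i\alpha}|\le1/B$, then the polynomials $\tilde p_i=\sum_\alpha(1+\theta_{i\alpha})p_{i\alpha}x^\alpha$ are convex and form a scenario of (1).*

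*Proof.* Fix $i$, $x$ and $y$, and let $\Phi(\xi)=\sum_\alpha(c_{i\alpha}\partial_y^2x^\alpha)\,\xi^\alpha$. This is a second directional derivative of the convex function $c_i(\xi\circ\cdot)$, so $\Phi\ge0$.

Expand $\Phi$ in the products $L_\beta$, $|\beta|\le r$, of Legendre polynomials that are orthonormal on $[0,1]^n$. There are at most $C_rn^r$ such products. Each involves at most $r$ variables, so its supremum norm on $[0,1]^n$ and the sum of the moduli of its coefficients are at most $C_r$. Since $\Phi\ge0$, we have $|\int\Phi L_\beta|\le C_r\int\Phi$. Thus, with $\Lambda=C_rn^r$,

$$
\sum_\alpha|c_{i\alpha}\,\partial_y^2x^\alpha|\le\Lambda\int\Phi=\Lambda\,\partial_y^2\bar c_i(x)\le\frac{2\Lambda}\epsilon\,\partial_y^2p_i(x).
$$

As $|p_{i\alpha}|\le\frac32|c_{i\alpha}|$, inequality (6) holds with $B=3\Lambda/\epsilon$. Hence the $\tilde p_i$ are convex. Finally,

$$
|\tilde p_{i\alpha}-c_{i\alpha}|\le\Big(\frac\epsilon2+\frac3{2B}\Big)|c_{i\alpha}|\le\epsilon|c_{i\alpha}| .\qquad∎
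$$

Stable polynomials can be normalized by a diagonal scaling. Let $h[j,k]$ denote the coefficient of $x_j^k$ in $h$. Call a family $h_1,\dots,h_m$ with $h_i(0)=0$ *admissible* if it has two properties:

- whenever $h_i[j,1]\neq0$, also $h_i[j,k]\ne0$ for some $k\ge2$;
- for every $j$, some $h_i[j,k]$ with $k\geq2$ is nonzero.

For a member $h$ of such a family, put

$$
V(h):=\max_{j:\,h[j,1]\ne0}\ \min_{k\ge2}\Big(\frac{|h[j,1]|^k}{|h[j,k]|}\Big)^{1/(k-1)},
$$

with $V(h)=0$ if $h$ has no linear term. Given positive numbers $\nu_i\ge V(h_i)$, define

$$
R_j:=\min_{i,\ k\ge2}\Big(\frac{\nu_i}{|h_i[j,k]|}\Big)^{1/k},\qquad\hat h_i(u):=\frac{h_i(R\circ u)}{\nu_i},\qquad H:=\sum_i\hat h_i .\tag{8}
$$

Zero denominators are omitted from both minima.

**Lemma 4.2.** *Let $h_1,\dots,h_m$ be an admissible family in at most $n$ variables. Then:*

*(i) $\inf h_i\le-V(h_i)/(4r)$.*

*If the $h_i$ are also $B$-stable, then:*

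*(ii) the moduli of the coefficients of $\hat h_i$ sum to at most $C_rBn^r$;*

*(iii) for all $u$ and $y$,*

$$
H(u+y)-H(u)-\nabla H(u)^\top y\ge\frac{\min\{\|y\|_\infty^2,\|y\|_\infty^r\}}{C_rB}.
$$

*Proof.* (i) Suppose that $V=V(h_i)>0$ is attained at $j$, and let $t=V/h_i[j,1]$. Then $|h_i[j,k]t^k|\le V$ for all $k\ge2$. Therefore

$$
h_i\Big(-\frac{t}{2r}e_j\Big)\le-\frac V{2r}+\frac{(r-1)V}{4r^2}\le-\frac V{4r}.
$$

(ii) By (8), we have $|\hat h_i[j,k]|\le1$ for $k\ge2$. Since $\nu_i\ge V(h_i)$, the same holds for $k=1$. Let $g$ be the nonlinear part of $\hat h_i$, and let $n'\le n$ be the number of variables. Take $x=t\mathbf 1$ and $y=\mathbf 1$ in (6), multiply by $1-t$, and integrate over $[0,1]$. Together with the convexity of $g$, this gives

$$
\sum_\alpha|g_\alpha|\le Bg(\mathbf 1)\le\frac B{n'}\sum_jg(n'e_j)\le Brn^r .
$$

(iii) Choose $j$ with $|y_j|=\|y\|_\infty$. By (8), there are $i$ and $k\ge2$ with $|\hat h_i[j,k]|=1$. By (6),

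$$
\partial_y^2H(u+ty)\ge B^{-1}|u_j+ty_j|^{k-2}y_j^2 .
$$

The inequality $|u_j+ty_j|\ge|y_j|/8$ holds on a subset of $[0,\frac12]$ of measure at least $\frac14$. Multiplying by $1-t$ and integrating over $[0,1]$ proves the claim. ∎

The inner solver is the modified Dai–Yuan method of [11, 15], applied to real objectives $F_1,\dots,F_m$. These are regarded as degenerate intervals, and $\psi$ and $v$ are formed from them. With $v^k=v(u^k)$ and $\omega_k=-\psi_{u^k}(d^k)$, the method is

$$
d^0=v^0,\qquad d^k=v^k+\beta_kd^{k-1},\qquad\beta_k=\frac{\|v^k\|^2}{\psi_{u^k}(d^{k-1})+\zeta\omega_{k-1}},\qquad u^{k+1}=u^k+t_kd^k .
$$

The step length satisfies the strong Wolfe conditions

$$
F_i(u^{k+1})\le F_i(u^k)-\rho t_k\omega_k\ \text{ for all }i,\qquad|\psi_{u^{k+1}}(d^k)|\le\sigma\omega_k .\tag{9}
$$

The second inequality is oriented as in [11]; it is printed in the reverse direction in [15]. For smooth objectives that are bounded below, such a step exists whenever $\omega_k>0$ [11, Proposition 3.2]. We fix $\zeta=1.03$, $\rho=10^{-3}$ and $\sigma=0.1$, as in [15].

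Let $\mathrm{CG}_T$ denote $T$ iterations of this method, stopped early if $v^k=0$. It returns an iterate $\bar u$ at which $\|v\|$ is smallest.

---

**Algorithm 1.** Staged nonlinear conjugate gradient method for the MIOP (1)

**Step 1** (Inputs). Take $c_1,\dots,c_m$, $\epsilon$, a point $x^0$ and a positive integer $T$.

**Step 2** (Stabilization). Form $p_1,\dots,p_m$ by (7).

**Step 3** (Multiobjective stage). Scale the $p_i$ by (8) with $\nu_i=V(p_i)+|p_i|(x^0)$. Run $\mathrm{CG}_T$ on $F_i=\hat p_i+T^{-1/4}H$, starting from the point $u^0$ with $R\circ u^0=x^0$. Write $-v(\bar u)=\sum\mu_i\nabla F_i(\bar u)$ with weights $\mu_i\ge0$ of sum one. Set

$$
x\gets R\circ\bar u,\qquad\lambda_i:=\frac{\mu_i+T^{-1/4}}{\nu_i},\qquad f:=\sum_i\lambda_ip_i,\qquad U\gets\{1,\dots,n\}.
$$

**Step 4** (Stopping criterion). Let $z$ be obtained from $x$ by setting the coordinates in $U$ to zero. Put $h(y)=f(z+y)-f(z)$ for $y\in\mathbb R^U$. If $h$ has no linear term, and in particular if $U$ is empty, return $x^\star=z$.

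**Step 5** (Scalar stage). Scale the single polynomial $h$ by (8) with $\nu=V(h)$. Run $\mathrm{CG}_T$ on $\hat h$ from the origin, and let $y$ be the result in the unscaled variables. If $f(z+y)<f(x)$, set $x\gets z+y$.

**Step 6** (Fixing a variable). Remove from $U$ an index $j$ that maximizes $|x_j\,\partial_jf(z)|$ over $U$, and go to Step 4.

---

Fixing one variable after each approximate solve follows an idea of Tardos [21].

We check that the scalings are defined. If $c_i$ vanishes on the $j$-th axis, then $c_i(x+te_j)\le\frac12c_i(2x)$ for all $t$. A convex function that is bounded above on a line is constant on it, so $c_i$ does not depend on $x_j$. If $c_i$ does not vanish on that axis, then it is nonlinear there, because it is bounded below. Hence the $c_i$ are admissible, and so are the $p_i$, which have the same monomials.

Next, $\Gamma_i>0$ implies $\nu_i>0$, since a convex polynomial with no linear term is minimized at the origin. Finally, Lemma 4.2(iii) and convexity show that every positive combination of the $p_i$ grows at least quadratically. So each $h$ in Step 5 is admissible and has a minimizer. It is also $B$-stable.

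## 5 Convergence Analysis

We begin with a quantitative form of the convergence proof for the modified Dai–Yuan method in [11, 15].

**Lemma 5.1.** *Let $F_1,\dots,F_m$ be smooth, convex and bounded below. Suppose that their Hessians have norm at most $L$ on $\mathcal L=\{u:F_i(u)\le F_i(u^0)\text{ for all }i\}$. Then, for an absolute constant $C$, the output of $\mathrm{CG}_T$ lies in $\mathcal L$ and satisfies*

$$
\|v(\bar u)\|^2\le\frac{CL}T\Big(F_1(u^0)-\inf_{\mathcal L}F_1\Big).
$$

*Proof.* Assume that $\gamma=\|v(\bar u)\|>0$. We have $\omega_0=\|v^0\|^2$. If $\omega_{k-1}>0$, then by (9) the denominator of $\beta_k$ lies between $(\zeta-\sigma)\omega_{k-1}$ and $(\zeta+\sigma)\omega_{k-1}$. Sublinearity of $\psi_{u^k}$ gives

$$
\omega_k\ge\|v^k\|^2-\beta_k\psi_{u^k}(d^{k-1})=\zeta\beta_k\omega_{k-1}\ge\tfrac12\|v^k\|^2 .
$$

Thus the method is well defined, and

$$
\frac{\|d^k\|}{\omega_k}\le\frac2\gamma+\frac1\zeta\,\frac{\|d^{k-1}\|}{\omega_{k-1}} .
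$$

Since $\zeta>1$, it follows that $\|d^k\|/\omega_k\le C/\gamma$.

The set $\mathcal L$ is convex and contains the iterates. Hence (9) implies $(1-\sigma)\omega_k\le Lt_k\|d^k\|^2$. Each step therefore decreases $F_1$ by at least

$$
\frac{\rho(1-\sigma)\,\omega_k^2}{L\|d^k\|^2}\ge\frac{\gamma^2}{CL}.
$$

Summing over the $T$ steps proves the lemma. ∎

The next result converts approximate solutions of the scalar stages into exact criticality.

**Proposition 5.1.** *Run Steps 4–6 with $f=\sum\lambda_ip_i$, where all $\lambda_i>0$, starting from any $x$ and $U=\{1,\dots,n\}$. Suppose that each execution of Step 5 finds $y$ with $h(y)\le(1-\gamma)\min h$, where $\gamma\le\frac12$. Then $f(x^\star)$ does not exceed the initial value of $f$. Moreover, there are numbers $|\theta_{i\alpha}|\le C_rn^{r/2}\sqrt\gamma$ such that the polynomials $\tilde p_i=\sum_\alpha(1+\theta_{i\alpha})p_{i\alpha}x^\alpha$ satisfy*

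$$
\sum_i\lambda_i\nabla\tilde p_i(x^\star)=0 .\tag{10}
$$

*Proof.* Step 5 never increases $f(x)$. At termination, $z$ minimizes the convex function $f$ on $z+\mathbb R^U$, and this set contains $x$. So $f(x^\star)$ is at most every earlier value of $f(x)$.

We show that

$$
|\partial_jf(x^\star)|\le C_r\sqrt{n\gamma}\;M_j(f,x^\star)\qquad\text{for all }j.\tag{11}
$$

If $j$ belongs to the final set $U$, the left-hand side is zero. Otherwise, consider the stage at which $j$ is removed. Let $z$, $U$ and $h$ be the data of that stage, let $x$ be the point after Step 5, and put $\Delta=-\min h>0$. By convexity and the choice of $j$,

$$
\frac\Delta2\le f(z)-f(x)\le-\nabla f(z)^\top(x-z)\le n\,|x_j\,\partial_jf(z)| .
$$

Fixed coordinates never change. Hence $x^\star_j=x_j$, and $|z_k|\le|x^\star_k|$ for all $k$. It follows that $|\partial_jf(z)|\le M_j(f,x^\star)$, and so

$$
E:=|x^\star_j|\,M_j(f,x^\star)\ge\frac\Delta{2n}.
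$$

Put $\varphi(t)=f(x^\star+tx_j^\star e_j)$. This line lies in $z+\mathbb R^U$, and $f(x^\star)\le f(x)$. Therefore

$$
\varphi(0)-\inf\varphi\le\gamma\Delta\le2n\gamma E .
$$

On the other hand, $\varphi(t)=\sum_\alpha f_\alpha(x^\star)^\alpha(1+t)^{\alpha_j}$ and $E=\sum_\alpha\alpha_j|f_\alpha(x^\star)^\alpha|$. Thus $|\varphi'(0)|\le E$, and $\varphi''\le r2^rE$ on $[-1,1]$. The choice $t=-\varphi'(0)/(r2^rE)$ gives

$$
\varphi(0)-\inf\varphi\ge\frac{\varphi'(0)^2}{r2^{r+1}E}.
$$

Hence $|\varphi'(0)|\le C_r\sqrt{n\gamma}\,E$. Dividing by $|x_j^\star|>0$ proves (11).

Since $M_j(f,x^\star)\le\sum_i\lambda_iM_j(p_i,x^\star)$, we can write

$$
-\nabla f(x^\star)=\sum_i\lambda_ig_i,\qquad|g_{ij}|\le C_r\sqrt{n\gamma}\,M_j(p_i,x^\star).
$$

Each $p_i$ satisfies (5) with $K=C_rn^{(r-1)/2}$. Applying Lemma 3.2 to each pair $(p_i,g_i)$ gives (10). ∎

We now prove the main convergence result.

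**Theorem 5.1.** *There is a constant $C_r$ with the following property. Let Assumptions 4.1 and 4.2 hold, let $\tau\in(0,1]$, and let*

$$
T\ge\Big(\frac{2mn}{\epsilon\tau}\Big)^{C_r}.
$$

*Then Algorithm 1, run in exact arithmetic, stops after at most $(n+1)T$ conjugate gradient iterations. There is a scenario $(\tilde p_1,\dots,\tilde p_m)$ of (1), with all components convex, such that:*

*(i) $x^\star$ is a Pareto minimizer of this scenario, and hence is exactly $gH$-critical for (1);*

*(ii) $\tilde p_i(x^\star)\le\tilde p_i(x^0)+\tau\Gamma_i$ for all $i$.*

*Proof.* Each scalar stage removes one index from $U$, which gives the iteration count. Below, $P$ denotes quantities of the form $(2mn/\epsilon)^{C_r}$. The exponent may change between occurrences, but it does not depend on $T$. The exponent in the statement is chosen last.

*The scalar stages.* Apply Lemma 4.2 to $h$. Part (iii) at the origin, together with part (ii), shows that $\|u\|_\infty\le P$ on $\{\hat h\le0\}$. By part (ii), the function $\hat h$ and its Hessian are bounded by $P$ on this set. Lemma 5.1 gives $\|\nabla\hat h(\bar u)\|\le PT^{-1/2}$, and convexity gives

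$$
\hat h(\bar u)-\min\hat h\le PT^{-1/2}.
$$

By Lemma 4.2(i), we have $\min\hat h\le-1/(4r)$. So, for $T$ as in the statement, Proposition 5.1 applies with $\gamma=PT^{-1/2}$. It yields (10) with

$$
|\theta_{i\alpha}|\le PT^{-1/4}\le1/B .\tag{12}
$$

By Lemma 4.1, the $\tilde p_i$ are convex and form a scenario. By (10), the point $x^\star$ minimizes $\sum\lambda_i\tilde p_i$ over $\mathbb R^n$. All the weights are positive, so (i) follows.

*The multiobjective stage.* From now on, $R$, $H$ and $\bar u$ refer to Step 3. Summing the inequalities $F_i(u)\le F_i(u^0)$ gives $H(u)\le H(u^0)\le m$. By Lemma 4.2, the level set $\mathcal L$ lies in a cube $[-P,P]^n$. On a unit neighborhood of this cube, the moduli of the terms of each $\hat p_i$ sum to at most $P$, and its first two derivatives are bounded by $P$.

The $F_i$ are bounded below, because the $\hat p_i$ are convex and $H$ grows at least quadratically. Put

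$$
F(u):=f(R\circ u)=\sum_i\mu_i\hat p_i(u)+T^{-1/4}H(u)=\sum_i\mu_iF_i(u).
$$

Lemma 5.1 and the inequalities $F_i(\bar u)\le F_i(u^0)$ give

$$
\|\nabla F(\bar u)\|\le PT^{-1/2},\qquad\hat p_i(\bar u)\le\hat p_i(u^0)+PT^{-1/4}.\tag{13}
$$

Write $x^\star=R\circ u^\star$ and $\delta=\|u^\star-\bar u\|_\infty$. By Proposition 5.1, we have $F(u^\star)\le F(\bar u)$. Lemma 4.2(iii) and the convexity of the $\hat p_i$ then imply

$$
T^{-1/4}\,\frac{\min\{\delta^2,\delta^r\}}{C_rB}\le-\nabla F(\bar u)^\top(u^\star-\bar u)\le PT^{-1/2}\delta .
$$

Thus $\min\{\delta,\delta^{r-1}\}\le PT^{-1/4}<1$. It follows that $\delta<1$ and $\delta\le PT^{-1/(4r)}$. Together with (13), this gives

$$
p_i(x^\star)\le p_i(x^0)+PT^{-1/(4r)}\nu_i .
$$

By (12), the values of $\tilde p_i$ and $p_i$ differ by at most $PT^{-1/4}\nu_i$ at both $x^0$ and $x^\star$.

Finally, the coefficients of $p_i$ and $c_i$ differ by factors in $[1,\frac32]$. Hence $\nu_i\le C_r\big(V(c_i)+|c_i|(x^0)\big)$, which is at most $C_r\Gamma_i$ by Lemma 4.2(i). We conclude that

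$$
\tilde p_i(x^\star)\le\tilde p_i(x^0)+PT^{-1/(4r)}\Gamma_i .
$$

This proves (ii). ∎

For a single objective, a different inner solver makes the dependence on $\epsilon$ logarithmic.

**Corollary 5.1.** *Let $c$ be a convex polynomial of degree at most $r$ that is bounded below, and let $\epsilon\in(0,1]$. One can compute an exact global minimizer of a convex polynomial $\tilde p$ with $|\tilde p_\alpha-c_\alpha|\le\epsilon|c_\alpha|$ for all $\alpha$. This takes at most $(2n)^{C_r}\log(2/\epsilon)$ real arithmetic operations, comparisons and root extractions.*

*Proof.* Delete the constant term and the unused variables. Run Steps 4–6 from $x=0$ with $f=c+\frac\epsilon2\bar c$. By Proposition 5.1 and Lemmas 4.1 and 4.2, it suffices to minimize each $\hat h$ to absolute accuracy $1/P$, where $P$ is as in the previous proof. The minimizer lies in a ball of known radius on which $|\hat h|\le P$.

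For a convex function with values in $[-P,P]$ on a ball, $t$ steps of the ellipsoid method give an error of at most $2Pe^{-t/(2n^2)}$ [2, Theorem 2.4]. In one variable, the method reduces to bisection. Thus each of the at most $n$ stages needs $O(n^2\log P)$ steps, and each step costs at most $(2n)^{C_r}$ operations. ∎

## 6 Examples

All the examples have $m=1$. The first explains why our results concern scenarios, and not the endpoint order used in [15].

**Example 6.1.** Let

$$
G(x)=[1,2]\odot x_1^2\oplus[1,2]\odot x_2^2\oplus[-4,-4]\odot x_1\oplus[-4,-4]\odot x_2 .
$$

Both endpoint functions are strongly convex quadratics. At $x=(\frac54,\frac74)$, the $gH$-gradient is $[-\frac32,1]\times[-\frac12,3]$, which contains the origin in its interior. However, $G(x)=[-\frac{59}8,-\frac{11}4]$, while $G(\frac32,\frac32)=[-\frac{15}2,-3]$ is strictly better at both endpoints.

In the remaining examples, $w_\alpha=\epsilon|c_\alpha|$. If $\nabla\tilde p(\mathbf 1)=0$ and $|\tilde p_\alpha-c_\alpha|\le K\epsilon|c_\alpha|$, then necessarily

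$$
y^\top\nabla c(\mathbf 1)\le K\epsilon\sum_\alpha|c_\alpha|\,|\alpha^\top y|\qquad\text{for all }y.\tag{14}
$$

**Example 6.2** (Convexity is needed; compare [18]). Let $c(x)=(x_1-x_2)(x_3-x_4)+\epsilon x_1$. The point $\mathbf 1$ is $gH$-critical. With $y=(1,1,-1,-1)$, inequality (14) gives $K\ge1/\epsilon$.

**Example 6.3** (The quadratic constant is sharp). Let $k=4^l$ and $n=2k$. Let $W$ be the $l$-th Kronecker power of the $4\times4$ matrix $\frac12\mathbf 1\mathbf 1^\top-I$. Then $W$ is symmetric and orthogonal, its entries are $\pm k^{-1/2}$, and $W\mathbf 1=\mathbf 1$. For $\eta>0$, put

$$
A=\begin{pmatrix}(1+\eta)I&-W\\-W&(1+\eta)I\end{pmatrix},\qquad y=\begin{pmatrix}\mathbf 1\\-\mathbf 1\end{pmatrix},\qquad b=\eta\mathbf 1-\epsilon(1+\sqrt k)y .
$$

The matrix $A$ is positive definite. For $c=\frac12x^\top Ax-b^\top x$, we have $\nabla c(\mathbf 1)=\epsilon(1+\sqrt k)y$ and $M_j(c,\mathbf 1)\ge1+\sqrt k$. So $\mathbf 1$ is $gH$-critical. All the mixed terms satisfy $\alpha^\top y=0$, and (14) gives

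$$
K\ge\frac{1+\sqrt k}{1+2\eta+\epsilon(1+\sqrt k)} .
$$

The right-hand side tends to $1+\sqrt{n/2}$ as $\eta,\epsilon\to0$. Since $s\le k+2$, the order $\sqrt s$ in Theorem 3.3(i) cannot be improved. Taking $\eta=0$, $x=\mathbf 1$ and $E=\epsilon\operatorname{diag}(y)|A|$ shows in the same way that the constant in Corollary 3.1 is attained.

**Example 6.4** (Sharpness in every even degree). Let $r$ be even and $n=rk$, and split $x$ into $r$ blocks of length $k$. There is an $r$-linear form $\Xi$ in these blocks, with all coefficients $\pm1$, whose modulus on unit vectors is at most $C_r\sqrt k$.

This follows from the usual random sign argument [9]. For fixed unit vectors, Hoeffding's inequality bounds the probability that $|\Xi|>t$ by $2e^{-t^2/2}$. The supremum of $|\Xi|$ is at most twice its maximum over a product of $\frac1{2r}$-nets, and this product has at most $(1+4r)^{rk}$ points.

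It follows that $|\partial_y^2\Xi(x)|\le C_r\sqrt k\,\|x\|^{r-2}\|y\|^2$. Hence $g(x)=\Xi(x)+C_r\sqrt k\,\|x\|^r$ is convex for a suitable constant, and $\|\nabla g(\mathbf 1)\|_1\le C_rk^{(r+1)/2}$.

Let $y$ equal $1$ on the first block, $-1$ on the second, and $0$ elsewhere. For $\epsilon\le k^{-r}$, put

$$
c(x)=g(x)-\big(\nabla g(\mathbf 1)-\epsilon k^{r-1}y\big)^\top x .
$$

Then $\nabla c(\mathbf 1)=\epsilon k^{r-1}y$ and $M_j(c,\mathbf 1)\ge k^{r-1}$, so $\mathbf 1$ is $gH$-critical. Every monomial of $\Xi$ satisfies $\alpha^\top y=0$. The moduli of the other coefficients sum to at most $C_rk^{(r+1)/2}$. By (14), we obtain $K\ge k^{(r-1)/2}/C_r$.

Thus, for every even $r$, the best factor in Theorem 3.3(i), as a function of $n$, has the order $n^{(r-1)/2}$.

## 7 Conclusion and Future Directions

For interval polynomial objectives with convex midpoints, we have measured the gap between $gH$-criticality and criticality for a single real problem. It is a factor of order $\sqrt s$ in the relative radii (Theorem 3.3), and Examples 6.3 and 6.4 show that this order is sharp. When the midpoints are also bounded below and the relative radii are positive, a staged conjugate gradient method terminates at an exact Pareto minimizer of a convex scenario. Its iteration bound is independent of the coefficients and the starting point (Theorem 5.1).

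The results concern relative uncertainty in the monomial basis. Theorem 5.1 assumes exact arithmetic, and its exponent has not been optimized, so we make no claim about practical speed. It would be useful to lower this exponent, to analyze the method in floating-point arithmetic, and to determine how the constant in Theorem 3.1 grows with the degree. The method could also be combined with other inner solvers, such as the steepest descent method of [3], and extended to convex constraints.

## References

[1] Bohnenblust, H.F., Hille, E.: On the absolute convergence of Dirichlet series. Ann. of Math. 32, 600–622 (1931)

[2] Bubeck, S.: Convex optimization: algorithms and complexity. Found. Trends Mach. Learn. 8, 231–357 (2015)

[3] Fliege, J., Svaiter, B.F.: Steepest descent methods for multicriteria optimization. Math. Methods Oper. Res. 51, 479–494 (2000)

[4] Dereziński, M., Nakatsukasa, Y., Rebrova, E.: Towards universal convergence of backward error in linear system solvers. arXiv preprint (2026)

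[5] Hestenes, M.R., Stiefel, E.: Methods of conjugate gradients for solving linear systems. J. Res. Nat. Bur. Standards 49, 409–436 (1952)

[6] Higham, D.J., Higham, N.J.: Backward error and condition of structured linear systems. SIAM J. Matrix Anal. Appl. 13, 162–175 (1992)

[7] Inuiguchi, M., Sakawa, M.: Possible and necessary efficiency in possibilistic multiobjective linear programming problems and possible efficiency test. Fuzzy Sets Syst. 78, 231–241 (1996)

[8] Jayswal, A., Sunidhi: Proximal gradient method for multiobjective interval valued optimization problem with application in portfolio selection. arXiv:2611.13688 (2026)

[9] Kahane, J.-P.: Some Random Series of Functions, 2nd edn. Cambridge University Press (1985)

[10] Littlewood, J.E.: On bounded bilinear forms in an infinite number of variables. Quart. J. Math. 1, 164–174 (1930)

[11] Lucambio Pérez, L.R., Prudente, L.F.: Nonlinear conjugate gradient methods for vector optimization. SIAM J. Optim. 28, 2690–2720 (2018)

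[12] Lucambio Pérez, L.R., Prudente, L.F.: On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization. arXiv:2611.37617 (2026)

[13] Mondal, T., Ghosh, D.: Steepest descent method for multiobjective optimization problems of interval-valued maps. Numer. Algorithms (2025)

[14] Mondal, T., Ghosh, D., Kim, D.S.: Newton method for multiobjective optimization problems of interval-valued maps. arXiv:2603.06000 (2026)

[15] Mondal, T., Ghosh, D., Liu, J., Li, J.: Nonlinear conjugate gradient method for multiobjective optimization problems of interval-valued maps. arXiv:2603.05814 (2026)

[16] Mondal, T., Ghosh, D., Peng, Z.-Y., Zhao, Y.: PRP, HS and LS conjugate gradient methods for interval-valued multiobjective optimization problems. arXiv:2604.24605 (2026)

[17] Oettli, W., Prager, W.: Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. Numer. Math. 6, 405–409 (1964)

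[18] Rump, S.M.: The componentwise structured and unstructured backward errors can be arbitrarily far apart. SIAM J. Matrix Anal. Appl. 36, 385–392 (2015)

[19] Slot, L., Steurer, D., Wiedmer, M.: Hesse's redemption: efficient convex polynomial programming. arXiv preprint (2025)

[20] Smoktunowicz, A.: A note on the strong componentwise stability of algorithms for solving symmetric linear systems. Demonstratio Math. 28, 443–448 (1995)

[21] Tardos, É.: A strongly polynomial algorithm to solve combinatorial linear programs. Oper. Res. 34, 250–256 (1986)

[22] Trevisan, L.: Max cut and the smallest eigenvalue. SIAM J. Comput. 41, 1769–1786 (2012)

[23] Wager, S., Wang, S., Liang, P.: Dropout training as adaptive regularization. In: Advances in Neural Information Processing Systems 26 (2013)
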